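# A Distributed GNE Seeking Algorithm Using Douglas-Rachford Splitting with Gaussian Prices

Claude

*Autonomous unpublished manuscript*

*Abstract*—**We study strongly monotone games played over a network, with arbitrary private convex sets and $m$ shared affine constraints. Huang and Hu proved that a distributed Douglas-Rachford iteration converges to the variational generalized Nash equilibrium, and left its speed open. Under their hypotheses, we give a Douglas-Rachford algorithm that reaches distance $\varepsilon$ from the equilibrium in $\tilde O(D(\kappa+\sqrt m))$ communication rounds. Here $D$ is the graph diameter, $\kappa$ is the condition number of the pseudogradient, and $1/\varepsilon$ enters only through logarithms. Cutting-plane bounds are at least linear in $m$, and the original iteration can need $\Omega(1/\varepsilon)$ rounds even when $\kappa=m=1$. The players respond to a Gaussian distribution of prices whose covariance evolves against a friction term. Each message holds $O(n+m^2)$ numbers, where $n$ is the dimension of the joint decision.**

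## I. Introduction

A generalized Nash equilibrium (GNE) describes selfish players who draw on common resources [2]. When costs and local constraints are private, the equilibrium has to be found by messages between neighbors. The number of consecutive communication rounds then measures the latency of the computation.

Fixed-step algorithms for strongly monotone games were developed in [3], [4], and recently in [5]. Huang and Hu [1, Thm. 3] proved convergence of a Douglas-Rachford (DR) scheme, without a rate. For general convex local sets, [6] obtains a sublinear rate. The linear rates of [7]–[9] need further structure, such as rank conditions on the constraints. In optimization and saddle-point problems, such conditions can be avoided by running a cutting-plane method on the $m$ multipliers [10]–[12]. The resulting bounds are polylogarithmic in $1/\varepsilon$ but at least linear in $m$. Interior-point bounds [13] grow with the total barrier parameter of all local sets, and hence with the number of players. The parallel smoothing methods of [14]–[16] are sublinear in the dimension but polynomial in $1/\varepsilon$.

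This paper strengthens [1, Thm. 3], with a different DR algorithm and no additional hypothesis on the game. We prove that $\tilde O(\kappa+\sqrt m)$ network-wide sums suffice. The dependence on $m$ is a square root, and it is added to $\kappa$. The bound has no explicit dependence on the number of players or their dimensions, and involves no rank or error-bound constant. In exchange, messages carry an $m\times m$ matrix, and the players evaluate Gaussian integrals locally.

Several tools are borrowed. Gaussian smoothing and the stability of its Hessian appear in [14]–[16]. A convex objective in the mean and covariance factor is used in variational inference [17]. Exponential potentials for centrality errors come from [18], the DR residual inequality from [19], and the search for an implicit step length follows the pattern of [20]. Our contribution is the friction on the covariance, the estimate that makes it effective (Lemma 5), and its coupling with the DR iteration. We claim no priority for the special case of parallel convex minimization.

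*Basic Notations:* $\|\cdot\|$ is the Euclidean or spectral norm, and $\|\cdot\|_F$ is the Frobenius norm. Scalar functions act on symmetric matrices through their eigenvalues. $N_C$ is the normal cone of $C$. The expectation $\mathbb E$ is over a standard Gaussian $Z\in\mathbb R^m$. Hessians of functions with Lipschitz gradient are understood almost everywhere. Constants in $O(\cdot)$ are absolute, and $\tilde O$ hides a power of the logarithm $L$ in (4).

## II. Problem Formulation

### A. Game Formulation and GNE

Player $i\in\{1,\dots,N\}$ solves

$$\min_{x_i\in\Omega_i}J_i(x_i;x_{-i})\quad\text{subject to}\quad Ax\le b, \tag{1}$$

where $x\in\mathbb R^n$, $A=[A_1,\dots,A_N]\in\mathbb R^{m\times n}$, $m\ge1$, and $b=\sum_ib_i$. Put $\Omega=\prod_i\Omega_i$ and $F(x)=[\nabla_{x_i}J_i(x)]_i$. A variational GNE (v-GNE) and its multiplier satisfy

$$0\in F(x)+A^T\lambda+N_\Omega(x),\qquad Ax-b\in N_{\mathbb R^m_+}(\lambda). \tag{2}$$

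**Assumption 1.** *(Pseudogradient) Each $J_i$ is convex and differentiable in $x_i$. The map $F$ is $\eta$-strongly monotone and $\theta$-Lipschitz on $\mathbb R^n$. We write $\kappa=\theta/\eta\ge1$.*

**Assumption 2.** *(Feasible Sets) Each $\Omega_i$ is nonempty, closed and convex, and (2) has a solution.*

The v-GNE $x^*$ is then unique. Let $\lambda^*$ be its multiplier of least norm, and let

$$R\ge\max\{1,\ \|x^*\|,\ \|F(x^*)\|/\theta,\ \|\lambda^*\|/\theta,\ \|A\|,\ \|b\|\}. \tag{3}$$

Theorem 2 removes the need to know $R$.

### B. Networked Game Formulation

Player $i$ knows $J_i,\Omega_i,A_i,b_i$ and the common parameters of the algorithm. In one round it may send one message to each neighbor.

**Assumption 3.** *(Communicability) Links can be used in both directions, and the graph is connected with diameter $D$.*

Assumptions 1–3 follow from the hypotheses of [1, Thm. 3].

A *network sum* gives every player the sum of vectors held by the players. Adding up a breadth-first spanning tree and broadcasting the result takes at most $2D$ rounds. Assembling a vector in $\mathbb R^n$ from its blocks is a special case. Once the tree is built, in $O(D)$ rounds, the algorithm communicates only through network sums.

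## III. Distributed Algorithm with the DR Splitting

Fix $\varepsilon\in(0,1]$ and set

$$L=\Big\lceil C_0\log\frac{2m\kappa R}{\varepsilon}\Big\rceil,\quad \delta=e^{-L/10},\quad \rho=L^{-4},\quad \gamma=L^{-9},\quad T=\sqrt m\,L^4,\quad \tau=\frac1{2\theta}. \tag{4}$$

The absolute constant $C_0$ is large. In particular, $L$ exceeds any required absolute constant, and each of the finitely many fixed polynomials in $m,\kappa,R,1/\varepsilon,L$ that occur below is at most $1/\delta$.

### A. Zero-finding Problem

The v-GNE is the zero of $\tau F+N_{\mathcal X}$, where $\mathcal X=\{x\in\Omega:Ax\le b\}$. The DR method for this sum needs the resolvent $\mathcal J=(I+\tau F)^{-1}$ and the projection onto $\mathcal X$. We replace the latter by an average of local projections.

Let $P$ be the projection onto $\Omega$. It is the gradient of the convex function $g(y)=\frac12\|y\|^2-\frac12\operatorname{dist}(y,\Omega)^2$. With $\mathcal B=[0,R]^m$, define

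$$f_z(\ell)=g(z-A^T\ell)+b^T\ell+q(\ell),\qquad q(\ell)=\tfrac\delta2\|\ell\|^2+\tfrac1{2\delta}\operatorname{dist}(\ell,\mathcal B)^2 .$$

Then $\delta I\preceq\nabla^2f_z\preceq2\delta^{-1}I$ and

$$\nabla f_z(\ell)=\sum_i\big(b_i-A_i\operatorname{Proj}_{\Omega_i}(z_i-A_i^T\ell)\big)+\nabla q(\ell). \tag{5}$$

A *state* is a triple $(z,S,\mu)$ with $z\in\mathbb R^n$, $S\in\mathbb R^{m\times m}$ invertible, and $\mu>0$. It determines a Gaussian price $\ell=\bar\ell+SZ$, where $\bar\ell$ is the unique vector with $\mathbb E\nabla f_z(\ell)=0$. It also determines

$$x=\mathbb EP(z-A^T\ell),\qquad w=\mathcal J(2x-z),\qquad r=w-x,$$

$$H=\mu^{-1}S^T\,\mathbb E[\nabla^2f_z(\ell)]\,S=\mu^{-1}S^T\,\mathbb E[\nabla f_z(\ell)Z^T].$$

The last equality is Gaussian integration by parts. The DR residual $r$ and the number $\mu\operatorname{tr}H$ certify accuracy.

**Lemma 1.** *Put $\ell^*=\tau\lambda^*$, $\nu^*=Ax^*-b$ and $\nu=(\ell-\operatorname{Proj}_{\mathcal B}\ell)/\delta$. Every state satisfies*

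$$\frac{\|x-x^*\|^2}{4\kappa}+\frac\delta2\,\mathbb E\big[\|\ell\|^2+\|\nu\|^2-\|\ell^*\|^2-\|\nu^*\|^2\big]\le\frac94\kappa\|r\|^2+\mu\operatorname{tr}H. \tag{6}$$

*Proof.* See Appendix A. □

### B. Operator Splitting

We decrease $\mu$ while controlling the potential

$$V=\frac{\|r\|^2}{2\mu}+\operatorname{tr}\sigma(I-H),\qquad \sigma(p)=\frac{e^{2L|p|}-1-2L|p|}{2LT}.$$

The *friction* is $\psi(s)=\max_{|p|\le1/2}\{ps-\sigma(p)\}$. It satisfies

$$\psi'(s)=\operatorname{sign}(s)\min\Big\{\frac12,\frac{\log(1+T|s|)}{2L}\Big\},\qquad \sigma(\psi'(s))=\int_0^{|s|}t\psi''(t)\,dt\le\frac{Ts^2}{4L}. \tag{7}$$

Fix a state and a computed approximation $u$ of $r$. For a step length $h\in(0,1]$, a vector $a\in\mathbb R^m$ and a symmetric $U\succ0$, put

$$\Theta(h,a,U)=\mu^{-1}\mathbb Ef_{z+hu}\big(\bar\ell+S(a+UZ)\big)+\operatorname{tr}\chi_h(U),\qquad \chi_h(s)=-\log s+h\,\psi\Big(\frac{\log s}h\Big),$$

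$$x(h,a,U)=\mathbb EP\big(z+hu-A^T(\bar\ell+S(a+UZ))\big).$$

The function $\Theta(h,\cdot,\cdot)$ is strongly convex and tends to infinity as $U$ becomes singular (Appendix B). Let $(a_h,U_h)$ be its minimizer, and let

$$x_h=x(h,a_h,U_h),\qquad Q_h=\psi'(h^{-1}\log U_h).$$

The exact step leads to the state $(z+hu,SU_h,\mu)$. Its *energy* is

$$\mathcal E(h)=\mu^{-1}\langle x_h-x,\ hu-(x_h-x)\rangle+h\operatorname{tr}\big[\sigma(I-H)-\sigma(Q_h)\big]. \tag{8}$$

We will show that a step of small energy is cheap to compute, and that the energy is deducted from $V$. The algorithm therefore looks for a full step or a step of energy about $\gamma$.

Let $\xi=e^{-C_1L}$ and $K=\lceil C_2L\rceil$. Here $C_1$ is a large absolute constant, and $C_2$ is large relative to $C_1$. Let $B_d$ be the Bregman divergence of $d(a,U)=\frac12\|a\|^2+\operatorname{tr}\chi_h(U)$.

---

**Algorithm 1:** Step-Length Search

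**Trial$(h,\hat a)$.** Start from $v=(\hat a,I)$ and repeat $K$ times

$$v\leftarrow\operatorname*{argmin}_{v'=(a,U):\ \|a-\hat a\|\le\rho,\ \|U-I\|_F\le\rho}\ \langle\nabla_v\Theta(h,v),v'\rangle+8B_d(v',v).$$

*Accept* if $\|\nabla_v\Theta(h,v)\|\le\xi$ and (8), evaluated with $v$ in place of $(a_h,U_h)$, is at most $3\gamma/4$. Otherwise *reject*.

1. Run Trial$(2^{-\lceil L/2\rceil},0)$. In every later trial use $\hat a=(h/h')a'$, where $(h',a')$ comes from the last accepted trial.
2. Double $h$ until $h=1$ is accepted or a trial is rejected.
3. After a rejection, bisect between the last accepted and last rejected lengths until they differ by at most $\xi$.

**Return:** the last accepted $(h,a,U)$.

---

**Algorithm 2:** Distributed GNE Seeking

**Initialize:** $z=0$, $S=\delta^{-1}I$, $\mu=\delta^{-3}$. From $\bar\ell=0$, take $K$ steps $\bar\ell\leftarrow\bar\ell-\delta\,\mathbb E\nabla f_0(\bar\ell+SZ)$.

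**Iterate:**

1. Evaluate $x$ and $H$ at the stored $\bar\ell$. From $w=x$, take $K$ steps $w\leftarrow2x-z-\tau F(w)$. Put $u=w-x$, and evaluate $V$ with $u$ in place of $r$.
2. If this value exceeds $1/(4LT)$, call Algorithm 1 and set $z\leftarrow z+hu$, $\bar\ell\leftarrow\bar\ell+Sa$, $S\leftarrow SU$.
3. Otherwise, stop if $\mu\le\delta^3$, and set $\mu\leftarrow\mu/(1+1/L)$ if not.

**Return:** $x$ and $\bar\ell/\tau$.

---

Player $i$ updates its own blocks of $z,x,w$. All players keep identical copies of $\bar\ell,S,\mu$. By (5), a gradient of $\Theta$ costs one network sum of $O(m^2)$ numbers, and an evaluation of $F$ costs one of $n$ numbers. Each player's Gaussian integrals involve only its own data. They count as local computation, as does the local minimization in [1].

## IV. Convergence Results

In Lemmas 2, 3, 5 and 6 we fix a state with $V\le m$ and a direction with $\|u-r\|\le\sqrt\mu/4$. Then $\|u\|^2\le3m\mu$. Also $\|I-H\|\le\frac12$, because $\sigma(\frac12)>m$. Put $\Lambda=4\delta^{-2}$ and $\varphi(\zeta)=\mu^{-1}f_{z+hu}(\bar\ell+S\zeta)$. The bounds on $H$ and $\nabla^2f_z$ give

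$$\Lambda^{-1}I\preceq\delta S^TS/\mu\preceq\nabla^2\varphi\preceq\Lambda I,\qquad\|A^TS\|^2\le\Lambda\mu. \tag{9}$$

**Lemma 2.** *For $h,h',s\in(0,1]$:*

*(i) $\frac12\operatorname{tr}(U_h-I-\log U_h)+\Lambda^{-1}\|a_h\|^2\le\mathcal E(h)\le2mh$;*

*(ii) $\Theta(sh,sa_h,I+s(U_h-I))-\min\Theta(sh,\cdot,\cdot)\le\mathcal E(h)/4$;*

*(iii) $\mu^{-1}\|x_h-x_{h'}\|^2+\Lambda^{-1}(\|a_h-a_{h'}\|^2+\|U_h-U_{h'}\|_F^2)\le5m|h-h'|$.*

*Proof.* See Appendix B. □

**Lemma 3.** *Let $V_h$ be the potential of $(z+hu,SU_h,\mu)$, and let $\varsigma=\|u-r\|^2/\mu$. Then $V_h\le V-\mathcal E(h)+\varsigma$. If $\mathcal E(1)\le\gamma$, then*

$$\Big(1+\frac1{21\kappa+T}\Big)V_1\le V+2\varsigma.$$

*Proof.* See Appendix C. □

The square root in our bound comes from part (ii) of the next lemma.

**Lemma 4.** *Let $\phi:\mathbb R^m\to\mathbb R$ be convex with $e^L$-Lipschitz gradient.*

*(i) If $\|a-a'\|\le2\rho$ and $\|U-I\|_F,\|U'-I\|_F\le\rho$, then*
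$$\mathbb E\nabla^2\phi(a'+U'Z)\preceq2\,\mathbb E\nabla^2\phi(a+UZ)+e^{-L}I.$$

*(ii) If $\mathbb E\nabla^2\phi(Z)\preceq4I$ and $M\in\mathbb R^{m\times m}$ has rank at most $k\ge1$, then*
$$\mathbb E\langle\nabla^2\phi(Z)MZ,MZ\rangle\le26L\sqrt k\,\|M\|_F^2.$$

**Lemma 5.** *Let $h\in[e^{-L/2},1]$ and $\mathcal E(h)\le\gamma$. Then $\|U_h-I\|_F\le\rho/2$. On the set $\{\|a-a_h\|\le2\rho,\ \|U-I\|_F\le\rho\}$, the Hessians in $(a,U)$ satisfy*

$$\tfrac1{10}\nabla^2d\preceq\nabla^2\Theta\preceq8\nabla^2d.$$

*Proof of Lemmas 4 and 5.* See Appendix D. □

Call an error *negligible* if it is at most $e^{CL}\sqrt\xi$, with $C$ absolute and independent of $C_1$. Errors in $x$ and $r$ are measured after division by $\sqrt\mu$, and errors in $\bar\ell$ after multiplication by $S^{-1}$.

**Lemma 6.** *Suppose the stored $\bar\ell$ has negligible error. Algorithm 1 uses $O(L^2)$ network sums. It returns $h$ and, up to negligible error, $(a_h,U_h)$. Moreover $\mathcal E(h)\le\gamma$, and either $h=1$ or $\mathcal E(h)\ge\gamma/4$.*

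*Proof.* See Appendix E. □

**Theorem 1.** *Suppose Assumptions 1–3 and (3) hold. Algorithm 2 returns $x\in\Omega$ with $\|x-x^*\|\le\varepsilon$ after*

$$O\big(D(\kappa+\sqrt m\,L^4)L^5\big)=\tilde O\big(D(\kappa+\sqrt m)\big)$$

*communication rounds. Each message contains $O(n+m^2)$ numbers.*

**Theorem 2.** *Suppose Assumptions 1–3 hold. For $j=0,1,\dots$, run Algorithm 2 with $R=1/\varepsilon=(2m\kappa)^{2^j}$, abandoning a run that exceeds the bound of Theorem 1. The outputs converge to $(x^*,\lambda^*)$. For every $\varepsilon\in(0,1]$ and every $R$ satisfying (3), the latest output decision is within $\varepsilon$ of $x^*$ at all times after*

$$O\big(D(\kappa+\sqrt m)\log^9(2m\kappa R/\varepsilon)\big)$$

*rounds.*

*Proof of Theorems 1 and 2.* See Appendix F. □

Theorem 2 recovers convergence of both decisions and multipliers, as in [1, Thm. 3], and adds the complexity bound. We do not address the alternative hypothesis of [1, Thm. 2].

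## V. Case Study

A two-firm production game shows that no sharper analysis of the algorithm in [1] could give Theorem 1. Take one edge and

$$J_i=\tfrac12(x_i-2)^2,\qquad\Omega_i=[-1,\varepsilon],\qquad x_1+x_2\le0,\qquad b_1=b_2=0.$$

Here $x^*=0$, $\lambda^*=2$ and $\kappa=m=1$. For all $\varepsilon\in(0,1]$, the point $(-\frac12,-\frac12)$ is a Slater point and $R=3$ satisfies (3). Theorem 1 thus gives a bound polylogarithmic in $1/\varepsilon$.

**Proposition 1.** *Fix any parameters admissible in [1, Thm. 3], and start Algorithm 2 of [1] at zero. There is $c>0$ such that, for all small $\varepsilon$, both decisions equal $\varepsilon$ at every iteration $1\le k\le c/\varepsilon$.*

*Proof.* Let $\tilde\omega^{(k)}$ be the DR variable of [1]. The costs are decoupled, so by [1, Lemmas 2 and 3] the iteration is nonexpansive in a norm independent of $\varepsilon$. The first best responses equal $\varepsilon$, and the explicit updates give $\|\tilde\omega^{(1)}\|\le C\varepsilon$. Hence $\|\tilde\omega^{(k)}\|\le C'k\varepsilon$. The derivative of each best-response objective at the endpoint $\varepsilon$ is therefore at most $-2+C''(k+1)\varepsilon$. This is negative for $k\le c/\varepsilon$. □

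## VI. Conclusion and Future Directions

The v-GNE of a strongly monotone game with arbitrary convex local sets can be computed to high accuracy with $\tilde O(\kappa+\sqrt m)$ network sums. The result concerns communication rounds. Its constants and logarithmic powers are large, and we have not tested the method numerically.

The term $\sqrt m$ has the order of the lower bound for highly parallel convex minimization [15], but we prove no lower bound in the message model. It remains open whether a single logarithm suffices and whether the matrix messages can be shortened.

## Appendix

### A. Proof of Lemma 1

Let $y=P(z-A^T\ell)$. Then $z-A^T\ell-y\in N_\Omega(y)$, while $-\tau F(x^*)-A^T\ell^*\in N_\Omega(x^*)$. Monotonicity and $\mathbb Ey=x$ give

$$\mathbb E\langle\ell-\ell^*,A(y-x^*)\rangle\le\langle z-x+\tau F(x^*),x-x^*\rangle. \tag{10}$$

We have $z-x=-r-\tau F(w)$ and $\tau\|F(w)-F(x)\|\le\|r\|/2$. The right side of (10) is therefore at most

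$$-\frac{\|x-x^*\|^2}{2\kappa}+\frac32\|r\|\|x-x^*\|\le-\frac{\|x-x^*\|^2}{4\kappa}+\frac94\kappa\|r\|^2.$$

On the left, $A(y-x^*)=\delta\ell+\nu-\nu^*-\nabla f_z(\ell)$ and $\mathbb E\langle\ell-\ell^*,\nabla f_z(\ell)\rangle=\mu\operatorname{tr}H$. Also $\nu\in N_{\mathcal B}(\ell-\delta\nu)$ and $\nu^*\in N_{\mathcal B}(\ell^*)$, so $\langle\ell-\ell^*,\nu-\nu^*\rangle\ge\delta\langle\nu,\nu-\nu^*\rangle$. Apply $2\langle v,v-v^*\rangle\ge\|v\|^2-\|v^*\|^2$ to $\ell$ and $\nu$ to obtain (6). □

### B. Proof of Lemma 2

The second term of $\Theta$ has the representation

$$\operatorname{tr}\chi_h(U)=\max_{Q=Q^T,\ \|Q\|\le1/2}\big\{-\langle I-Q,\log U\rangle-h\operatorname{tr}\sigma(Q)\big\}. \tag{11}$$

Indeed, in an eigenbasis of $U$, deleting the off-diagonal entries of $Q$ cannot increase $\operatorname{tr}\sigma(Q)$. The maximizer is $\psi'(h^{-1}\log U)$. The matrix logarithm is operator concave, so (11) is jointly convex in $(h,U)$. We use it to define $\Theta$ at $h=0$. Taking $Q=0$ shows that it is at least $-\log\det U$.

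For $\omega=(h,a,U)$ and $\omega'=(h',a',U')$, let

$$\Delta(\omega,\omega')=\frac{\|x(\omega)-x(\omega')\|^2}{2\mu}+\frac{\|a-a'\|^2+\|U-U'\|_F^2}{2\Lambda}.$$

Since $g$ is convex with 1-Lipschitz gradient, its Bregman divergence between $y$ and $y'$ is at least $\frac12\|Py-Py'\|^2$. Take expectations, and use Jensen's inequality, the strong convexity of $q$, and (9). For $h>0$ this gives

$$\Theta(\omega')\ge\Theta(\omega)+\langle\nabla\Theta(\omega),\omega'-\omega\rangle+\Delta(\omega,\omega'). \tag{12}$$

At $\omega_h=(h,a_h,U_h)$ the gradient is $(e_h,0,0)$, where

$$e_h=\mu^{-1}\langle x_h,u\rangle-\operatorname{tr}\sigma(Q_h).$$

Put $\omega_0=(0,0,I)$ and $e_0=\mu^{-1}\langle x,u\rangle-\operatorname{tr}\sigma(I-H)$. The expectation term of $\Theta$ has gradient $(\mu^{-1}\langle x,u\rangle,0,H)$ at $\omega_0$. Choosing $Q=I-H$ in (11) and using $H\succeq I/2$ yields

$$\Theta(\omega)\ge\Theta(\omega_0)+he_0+\Delta(\omega,\omega_0)+\tfrac12\operatorname{tr}(U-I-\log U). \tag{13}$$

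By (8), $\mathcal E(h)=h(e_h-e_0)-\mu^{-1}\|x_h-x\|^2$.

(i) For the lower bound, add (13) at $\omega_h$ to (12) for $(\omega,\omega')=(\omega_h,\omega_0)$. For the upper bound, (8) gives $\mathcal E(h)\le h^2\|u\|^2/(4\mu)+hm\le2mh$.

(ii) Put $\bar\Theta=(1-s)\Theta(\omega_0)+s\Theta(\omega_h)$ and $c=s(1-s)\|x_h-x\|^2/(2\mu)$. Every $\omega$ satisfies

$$(1-s)\Delta(\omega,\omega_0)+s\Delta(\omega,\omega_h)\ge c.$$

Applying (12) from $\omega^s=(1-s)\omega_0+s\omega_h$ to both endpoints gives $\Theta(\omega^s)\le\bar\Theta-c$. Next combine (13) at $\omega_{sh}$ and (12) for $(\omega_h,\omega_{sh})$, with weights $1-s$ and $s$:

$$\Theta(\omega_{sh})\ge\bar\Theta-s(1-s)h(e_h-e_0)+c.$$

Subtraction gives $\Theta(\omega^s)-\Theta(\omega_{sh})\le s(1-s)\mathcal E(h)$.

(iii) Let $E=e_h-e_0$. By (i), $\mu^{-1}\|x_h-x\|^2\le hE$, so $E\ge0$. The definition of $e_h$ then gives $E\le\sqrt{3mE}+m$, whence $E\le5m$. Adding (12) for $\omega_h,\omega_{h'}$ in both orders gives $2\Delta(\omega_h,\omega_{h'})\le(h-h')(e_h-e_{h'})\le5m|h-h'|$. □

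### C. Proof of Lemma 3

Stationarity in $a$ shows that the new state has mean price $\bar\ell+Sa_h$ and mean decision $x_h$. With $G=\mathbb E\nabla^2\varphi(a_h+U_hZ)$, stationarity in $U$ reads

$$GU_h+U_hG=2U_h^{-1}(I-Q_h).$$

This Lyapunov equation has the unique solution

$$G=U_h^{-2}(I-Q_h). \tag{14}$$

The new matrix $H$ is therefore $U_hGU_h=I-Q_h$.

Write $\dot x,\dot w,\dot r,\dot F$ for the increments of $x,w,r,F(w)$ between the two states. Then $\dot r=\dot w-\dot x$ and $\tau\dot F=2\dot x-hu-\dot w$. Expansion gives

$$\langle\dot x,hu-\dot x\rangle+\langle\dot w,\tau\dot F\rangle=-h\langle\dot r,u\rangle-\|\dot r\|^2.$$

Strong monotonicity gives $\langle\dot w,\tau\dot F\rangle\ge\|\dot w\|^2/(2\kappa)$. Together with (8), this implies

$$V_h-V\le-\frac{\mathcal E(h)}h+\frac1\mu\Big(\langle\dot r,r-u\rangle+\frac{\|\dot r\|^2}2-\frac{\|\dot r\|^2}h-\frac{\|\dot w\|^2}{2\kappa h}\Big)\le-\mathcal E(h)-W+\varsigma, \tag{15}$$

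where $W=\mu^{-1}\big(\frac14\|\dot r\|^2+\frac1{2\kappa}\|\dot w\|^2\big)$. This proves the first claim.

For $h=1$ we have $u=\dot w-2\dot r-\tau\dot F$, so

$$\|r+\dot r\|\le\tfrac32\|\dot w\|+3\|\dot r\|+\|r-u\|.$$

Cauchy-Schwarz gives $\|r+\dot r\|^2/\mu\le42\kappa(W+\varsigma)$. If $\mathcal E(1)\le\gamma$, Lemma 2(i) places the eigenvalues of $U_1$ near 1. With (7), it then gives

$$\mathcal E(1)\ge\tfrac15\|\log U_1\|_F^2\ge T^{-1}\operatorname{tr}\sigma(Q_1).$$

Substitute both estimates in (15). □

### D. Proofs of Lemmas 4 and 5

We use Gaussian hypercontractivity [22, Ch. 5]: a polynomial $Y$ of degree at most two in $Z$ satisfies $\|Y\|_{L^t}\le(t-1)\|Y\|_{L^2}$ for $t\ge2$.

*Proof of Lemma 4(i).* Put $e=U^{-1}(a'-a)$ and $M=U^{-1}U'-I$. Their Euclidean and Frobenius norms are $O(\rho)$. At $a'+U'Z$, the logarithm of the ratio of the two Gaussian densities is

$$Y=\tfrac12\|e+(I+M)Z\|^2-\tfrac12\|Z\|^2-\log\det(I+M).$$

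Its mean and variance are $O(\rho^2)$. Markov's inequality with $t=2L$ gives

$$\Pr(Y>\log2)\le(O(L\rho))^{2L}\le e^{-2L}.$$

This event contributes at most $e^{-L}I$ to the expected Hessian. On its complement the density ratio is at most 2. □

*Proof of Lemma 4(ii).* Write $G=\nabla^2\phi(Z)$ and $Y=Z^TMZ-\operatorname{tr}M$. For smooth $\phi$, two integrations by parts give

$$\mathbb E\langle GMZ,MZ\rangle=\mathbb E\operatorname{tr}(M^TGM)+\sum_{i,j,p,t}M_{ip}M_{jt}\,\mathbb E\,\partial_{ijpt}\phi.$$

The fourth derivative is symmetric, so we may integrate back in the indices $j,t$:

$$\mathbb E\langle GMZ,MZ\rangle=\mathbb E\operatorname{tr}(M^TGM)+\mathbb E[\operatorname{tr}(GM)\,Y]. \tag{16}$$

Mollification and dominated convergence extend (16) to our $\phi$.

Let $M_s=(M+M^T)/2$ and $c=\operatorname{tr}|M_s|\le\sqrt{2k}\|M\|_F$. The variable $X=\operatorname{tr}(G|M_s|)$ satisfies $|\operatorname{tr}(GM)|\le X\le e^Lc$ and $\mathbb EX\le4c$. Hence $\|X\|_{L^{t/(t-1)}}\le4ec$ for $t=L$. For the same $t$, $\|Y\|_{L^t}\le\sqrt2L\|M\|_F$. By Hölder's inequality, (16) is at most $(4+8eL\sqrt k)\|M\|_F^2$. □

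*Proof of Lemma 5.* Lemma 2(i) gives $\|U_h-I\|_F^2\le5\gamma\le\rho^2/4$. By (14), the expected Hessian of $\varphi$ at the minimizer lies between $0.49I$ and $1.51I$. Lemma 4(i), applied in both directions, then gives

$$\tfrac15I\preceq\mathbb E\nabla^2\varphi(a+UZ)\preceq3.1I \tag{17}$$

throughout the stated set.

Fix a point of this set and a direction $(\alpha,B)$, with $B$ symmetric. Work in an eigenbasis of $U$. Order its eigenvalues $s_i$ so that $t_i=|s_i-1|+1/T$ is nonincreasing. Since $\sqrt m/T=\rho$, we have $\sum_it_i^2\le4\rho^2$, and so $t_i\le2\rho/\sqrt i$.

For $|s-1|\le\rho$ and $h\ge e^{-L/2}$, the truncation in (7) is inactive at $h^{-1}\log s$. Thus

$$\chi_h''(s)=\frac1{s^2}\Big(1-\psi'\Big(\frac{\log s}h\Big)+\frac1{2L(|\log s|+h/T)}\Big)\ge\frac1{3L(|s-1|+1/T)}.$$

The second derivative of $\operatorname{tr}\chi_h$ in direction $B$ is $\mathcal R=\sum_{i,j}c_{ij}B_{ij}^2$, where $c_{ij}$ is the average of $\chi_h''$ between $s_i$ and $s_j$ [23, Ch. V]. Consequently

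$$\mathcal R\ge\frac{L^3}6\sum_{i,j}\sqrt{\min(i,j)}\,B_{ij}^2. \tag{18}$$

Now let $\mathcal Q(B)=\mathbb E\langle\nabla^2\varphi(a+UZ)BZ,BZ\rangle$. Split $B=\sum_kB^{(k)}$, where $B^{(k)}$ keeps the entries with $2^k\le\min(i,j)<2^{k+1}$. There are at most $L$ pieces, and $B^{(k)}$ has rank at most $2^{k+1}$.

Apply Lemma 4(ii) to $\phi(\zeta)=\varphi(a+U\zeta)$ and $M=U^{-1}B^{(k)}$. Its hypotheses follow from (9) and (17). With (18), we obtain

$$\mathcal Q(B)\le L\sum_k\mathcal Q(B^{(k)})\le150L^2\sum_{i,j}\sqrt{\min(i,j)}\,B_{ij}^2\le\mathcal R/2.$$

The second derivative of $\Theta$ is

$$\mathbb E\langle\nabla^2\varphi(a+UZ)(\alpha+BZ),\alpha+BZ\rangle+\mathcal R.$$

By (17), the expectation lies between $\frac1{10}\|\alpha\|^2-\mathcal Q(B)$ and $8\|\alpha\|^2+2\mathcal Q(B)$. The second derivative of $d$ is $\|\alpha\|^2+\mathcal R$, which proves the claim. □

### E. Proof of Lemma 6

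All tested lengths lie in $[e^{-L/2},1]$. By (9), the quantities $x(\omega)/\sqrt\mu$, $\mathbb E\nabla\varphi(a+UZ)$ and $\mathbb E[\nabla\varphi(a+UZ)Z^T]$ are $e^{O(L)}$-Lipschitz in $\omega$. For such lengths and $\|U-I\|_F\le\frac12$, the same holds for $\nabla_v\Theta$. It also holds for expression (8) as a function of $(h,x_h/\sqrt\mu,U_h)$ in the range $\|x_h-x\|^2\le6m\mu$. Appendix B shows that the exact values satisfy this bound with $5m\mu$. The error in the stored $\bar\ell$ only shifts $a$ by a negligible amount.

*Acceptance is correct.* By (12), $\Theta(h,\cdot,\cdot)$ is $\Lambda^{-1}$-strongly convex. A point passing the gradient test is thus within $\Lambda\xi$ of the minimizer, and its computed energy has negligible error. Hence acceptance implies $\mathcal E(h)\le\gamma$.

*The prediction is accurate.* We claim that $\mathcal E(h)\le\gamma$ implies $\|\hat a-a_h\|\le\rho$. For the first trial, Lemma 2(i) gives $\mathcal E(h)\le2mh\le\gamma/2$ and $\|a_h\|^2\le2\Lambda mh\le\rho^2/4$.

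In a later trial, the last accepted length is $h'=sh$ with $s\in[\frac12,1)$. By Lemma 2(ii), the point $(sa_h,I+s(U_h-I))$ is $\gamma/4$-optimal for length $h'$. On the set in Lemma 5 for $h'$, suboptimality is at least $\|a-a_{h'}\|^2/20$.

If $\|sa_h-a_{h'}\|>2\rho$, the segment from the minimizer to this point would contain a point of that set with suboptimality at least $\rho^2/5>\gamma/4$. Convexity excludes this. Hence $\|sa_h-a_{h'}\|^2\le5\gamma$, and

$$\|a_h-a_{h'}/s\|\le2\sqrt{5\gamma}\le\rho/2.$$

The remaining errors are negligible, so the claim follows.

*Rejection is correct.* If $\mathcal E(h)\le\gamma$, the domain of the trial contains the minimizer $v^*$ and lies in the set of Lemma 5. That lemma and the three-point inequality for a Bregman step [21] give

$$0\le\Theta(h,v^+)-\Theta(h,v^*)\le(8-\tfrac1{10})B_d(v^*,v)-8B_d(v^*,v^+).$$

Each step thus multiplies $B_d(v^*,\cdot)$ by at most $79/80$. On this domain $\frac14I\preceq\nabla^2d\preceq e^{O(L)}I$, so the gradient test is passed after $K$ steps. It follows that every length with $\mathcal E(h)\le\gamma/2$ is accepted. This includes the first one.

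There are $O(L)$ trials, each using $O(L)$ sums. If the returned $h$ is below 1, it is within $\xi$ of a rejected length, whose energy exceeds $\gamma/2$. By Lemma 2(iii) and the Lipschitz bounds, the two energies differ negligibly. Hence $\mathcal E(h)\ge\gamma/4$. □

### F. Proofs of Theorems 1 and 2

*Proof of Theorem 1.* Call a maximal stretch with constant $\mu$ an epoch. Put $V_0=26m/(LT)\le m$. We show by induction that every epoch begins with $V\le V_0$ and that $V$ decreases within it.

*Initialization.* Whatever the mean price, each coordinate of $\ell$ lies in $[0,R]$ with probability at most $\delta R$. Therefore

$$\|I-\delta\,\mathbb E\nabla^2f_0(\ell)\|\le\delta^2+\delta R^2+\delta R\le1/L.$$

So $\|I-H\|\le1/L$, and the initial gradient steps contract by the factor $1/L$.

Since $\|P(0)\|\le R$, we have $\|\nabla f_0(0)\|\le2R^2$, and

$$\|\bar\ell\|\le2\delta\|\mathbb E\nabla f_0(SZ)\|\le5\sqrt m/\delta,\qquad\|x\|\le7R\sqrt m/\delta.$$

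The map $\mathcal J$ is nonexpansive and sends $x^*+\tau F(x^*)$ to $x^*$. Hence $\|r\|\le3\|x\|+3R$ and $\|r\|^2/\mu\le576R^2m\delta\le1/(LT)$. Thus $V\le V_0$, and the stored $\bar\ell$ has negligible error.

*Errors.* The iteration for $w$ contracts by $1/2$ and starts at distance $\|r\|$ from its limit, up to negligible error. So $u-r$ and the error in $V$ are negligible.

After each step, the gradient test and strong convexity place the stored mean price within $O(\Lambda\xi)$ of the exact mean price of the new state, in local coordinates. Errors therefore do not accumulate. By the Lipschitz bounds of Appendix E, the values of $r$ and $H$ at the new state differ negligibly from those after the exact step. The same holds for $V$, since $\sigma$ is $e^{O(L)}$-Lipschitz on $[-1,1]$.

*Length of an epoch.* A step is taken only when $V\ge1/(5LT)$. Put $\beta=1/(21\kappa+T)$. For large $C_1$, Lemmas 3 and 6 give two cases:

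- a step with $h<1$ lowers $V$ by at least $\gamma/5$;
- a step with $h=1$ multiplies $V$ by at most $1-\beta/3$.

An epoch has at most $5V_0/\gamma=130T$ steps of the first kind, and $O((\kappa+T)L)$ of the second.

*Change of epoch.* At the end of an epoch, $V\le1/(3LT)$. Since $e-2>2/3$, this forces $\|I-H\|\le1/(2L)$. Updating $\mu$ leaves $\bar\ell,x,r$ unchanged and multiplies $H$ and $\|r\|^2/\mu$ by $1+1/L$. Afterwards $\|I-H\|\le2/L$. As $\sigma(2/L)\le25/(LT)$, we again have $V\le V_0$.

*Total cost and accuracy.* There are $O(L^2)$ epochs, and each step costs $O(L^2)$ sums. The total is $O((\kappa+T)L^5)$ sums, each taking at most $2D$ rounds.

At termination, the right side of (6) is at most $\delta^3(5\kappa+2m)$. Also $\|\ell^*\|^2+\|\nu^*\|^2\le5R^4$. Hence

$$\|x-x^*\|^2\le10\kappa R^4\delta+4\kappa(5\kappa+2m)\delta^3\le\varepsilon^2/4.$$

The returned vector differs negligibly from $x$. It is an average of points of $\Omega$, so it belongs to $\Omega$. □

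*Proof of Theorem 2.* Condition (3) holds for all large $j$. Run $j$ has $L=\Theta(2^j\log(2m\kappa))$, so summing the costs gives the stated bound. It remains to prove convergence of the multipliers.

Along the terminal states, $x\to x^*$, $r\to0$ and $\mathbb E\|SZ\|^2\le2m\delta^2\to0$. Dividing (6) by $\delta$ gives

$$\limsup\mathbb E\big[\|\ell\|^2+\|\nu\|^2\big]\le\|\ell^*\|^2+\|\nu^*\|^2.$$

Since $\mathbb E\nu=Ax-b-\delta\bar\ell\to\nu^*$, it follows that $\limsup\|\bar\ell\|\le\|\ell^*\|$.

Let $\ell^\dagger$ be a cluster point of $\bar\ell$. From $z=x-r-\tau F(w)$ and the definition of $x$, we get

$$x^*=P(x^*-\tau F(x^*)-A^T\ell^\dagger).$$

The relations $\ell-\delta\nu\ge0$ and $\langle\nu,\ell-\delta\nu\rangle\ge0$ pass to the limit, because $\mathbb E\|\nu\|^2$ is bounded. They give $\ell^\dagger\ge0$ and $\langle\nu^*,\ell^\dagger\rangle\ge0$. As $\nu^*\le0$, the pair $(x^*,\ell^\dagger/\tau)$ solves (2). The multiplier set is closed and convex, so its element of least norm is unique. Hence $\ell^\dagger=\tau\lambda^*$. □
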